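# Exact Regret Asymptotics and the Optimal Almost-Sure Rate for Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative regret $R_T$ of the Gaussian process upper confidence bound (GP-UCB) algorithm when the objective is drawn from a known Gaussian process on a cube and observed in noise of variance $\sigma^2$. For the squared exponential kernel and every Matérn kernel with $\nu>2$, we prove that $R_T/\sqrt{T\beta_T}$ converges to $\sigma m/\sqrt{2(m+2)}$. Here $\beta_T$ is the confidence parameter and $m$ is the dimension of the face containing the maximizer. The convergence holds in probability for every slowly diverging schedule. For the classical schedule it also holds almost surely and in $L^1$. We further show that GP-UCB with $\beta_t\asymp\ln\ln t$ has regret $O(\sqrt{T\ln\ln T})$ almost surely, and that no algorithm improves this order. The main step is to identify a scaling limit of the queries near the maximizer.

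## 1 Introduction

In Bayesian optimization (BO), a learner uses noisy evaluations to maximize a function drawn from a known Gaussian process (GP). GP-UCB [12] is the reference algorithm in the theory of this problem. Iwazaki [6] proved that its regret is, with high probability, $O(\sqrt T\ln T)$ for the squared exponential (SE) kernel and $\tilde O(\sqrt T)$ for Matérn kernels with $2\nu+d\le\nu^2$. Here $d$ is the dimension, $\nu$ is the smoothness, and $\tilde O$ hides powers of $\ln T$. Takeno and Iwazaki [13] weakened the condition to $\nu>2$. For the same kernels, Zheng [14] bounded the expected regret by $O(\sqrt{T\ln T\ln\ln T})$.

Two questions remain. What is the actual regret of GP-UCB? And what is the best rate that any algorithm can guarantee for all large $T$ simultaneously? We answer both.

**Contribution.** The following results hold in every dimension, for the SE kernel and all Matérn kernels with $\nu>2$.

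- We determine the regret of GP-UCB together with its leading constant. With the schedule analyzed in [6, 12], almost surely and in $L^1$,
$$\frac{R_T}{\sqrt{T\ln T}}\longrightarrow\sigma m\sqrt{\frac{2(d+1)}{m+2}}<\sqrt2\,\sigma d,\tag{1}$$
where $m$ is the dimension of the face containing the maximizer. This improves the order of the GP-UCB bounds in [6, 13, 14]. Given $m$, the limit depends neither on the kernel nor on the curvature of the objective.
- We show that the optimal almost-sure rate is $\sqrt{T\ln\ln T}$. GP-UCB attains it with $\beta_t=\ln\ln(t+2)$, and we prove a matching lower bound for all algorithms. For guarantees that are uniform in time, this settles the optimality question raised in [6, Section 4].

### 1.1 Related Work

Scarlett [11] gave an elimination algorithm with regret $O(\sqrt{T\ln T})$ for $d=1$, and an $\Omega(\sqrt T)$ lower bound in expectation. The analyses in [6, 13] use the quadratic shape of the objective at its maximizer to confine the queries to shrinking balls. We start from the same idea.

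Zheng [14] localizes in expectation. Our $L^1$ statement uses the bound from that paper on the number of near-optimal cells. The paper also introduces a different algorithm, PW-UCB, whose expected regret is $O(\sqrt T\ln\ln T)$ for the SE kernel.

Deterministic limits of UCB are known for finitely many arms [5, 7]. The closest precedent for our constant is due to Fan, Tan and Wei [3]. For LinUCB on the unit ball of $\mathbb R^{m+1}$, they show that the non-leading eigenvalues of the design matrix grow as $\sqrt{2T/(m+2)}$ times the confidence radius, provided the radius dominates $\sqrt{\ln\ln T}$. The same factor appears here. In their model the curvature is known, since it comes from the action set. We must handle an unknown Hessian, a nonparametric remainder, and maximizers on the boundary.

Our consistency argument follows the martingale approach of Bect, Bachoc and Ginsbourger [2]. The lower bound combines translations of the sample path, as in [11], with a sum over geometric scales in the spirit of Farrell's bound for sequential tests [4].

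## 2 Preliminaries

Let $\mathcal X=[0,r]^d$. At step $t$, the learner selects $x_t\in\mathcal X$ using the history $\mathcal H_{t-1}$ and observes $y_t=f(x_t)+\epsilon_t$.

**Assumption 1.** $f\sim\mathcal{GP}(0,k)$, where $k$ is the SE kernel or a Matérn kernel with $\nu>2$. The lengthscale is fixed and $k(x,x)=1$.

**Assumption 2.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.

**Learner's goal.** Let $x^*$ maximize $f$ on $\mathcal X$, and put $\Delta(x)=f(x^*)-f(x)$. The cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

**GP-UCB.** Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation given $\mathcal H_t$. With any measurable tie-breaking, GP-UCB selects
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x).\tag{2}$$
We write $s_t=\sigma_{t-1}(x_t)$ and $w_t=\sqrt{\beta_t}\,s_t$.

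**Assumption 3.** The sequence $(\beta_t)$ is deterministic, positive and nondecreasing, with $\beta_t\to\infty$ and $\beta_{2t}/\beta_t\to1$.

This implies $\beta_T=T^{o(1)}$ and $\beta_T/\beta_t\le CT/t$ for $t\le T$. It also implies $\beta_t/\beta_T\to1$ whenever $t/T$ has a positive limit. The schedule of [6, 12] is $\beta_t=4(d+1)\ln t+\text{const}$, which is covered.

**Sample path properties.** Fix $\alpha\in(0,1/6]$, with $2+2\alpha<\nu$ in the Matérn case. The spectral density of $k$ is positive and has a finite moment of order $4+4\alpha$. We use the following standard facts.

- The second derivatives of $f$ are $2\alpha$-Hölder in $L^2$. Hence a second-order Taylor remainder at distance $h$ has standard deviation $O(h^{2+2\alpha})$.
- By the theorems of Kolmogorov and Fernique, $f$ has a stationary $C^2$ version on $\mathbb R^d$, and $\|f\|_{C^2(\mathcal X)}$ has Gaussian tails.
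- On $\mathcal X$, we have $1-k(x,x')\asymp\|x-x'\|^2$.

Let $F=\{i:0<x_i^*<r\}$ and $m=|F|$. The event $\{m\ge1\}$ has positive probability, because the value of $f$ at the center of $\mathcal X$ exceeds all its vertex values with positive probability.

**Lemma 1 (Nondegenerate maximizer).** Almost surely, $x^*$ is unique, $H=-\nabla^2_{FF}f(x^*)$ is positive definite, and $\partial_if(x^*)\ne0$ for every $i\notin F$.

This is standard, and Appendix C contains a proof. We give $x\in\mathcal X$ the coordinates
$$u=H^{1/2}(x-x^*)_F,\qquad v=\big(|\partial_if(x^*)|\,|x_i-x_i^*|\big)_{i\notin F}.$$
They lie in $\mathcal Z=\mathbb R^m\times[0,\infty)^{d-m}$, so functions on $\mathcal Z$ can be viewed as functions on $\mathcal X$. Put $q=\frac12\|u\|^2+\|v\|_1$. Taylor's theorem and compactness give, with constants depending on $f$,
$$\lim_{x\to x^*}\frac{\Delta(x)}{q(x)}=1,\qquad cq\le\Delta\le Cq,\qquad\|x-x^*\|^2\le Cq(x).\tag{3}$$

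**Posterior covariance.** The posterior covariance depends only on the inputs. To compute with it, we freeze the realized inputs and coordinates, and observe an independent copy $\tilde f\sim\mathcal{GP}(0,k)$ at $x_1,x_2,\dots$ with fresh noise. We write $\operatorname{Cov}_t$ and $\operatorname{sd}_t$ for covariance and standard deviation given the first $t$ of these observations. Then $\sigma_t(x)=\operatorname{sd}_t(\tilde f(x))$, and $\operatorname{sd}_t$ is a seminorm that is nonincreasing in $t$.

## 3 Exact Regret of GP-UCB

Define $\kappa_m=m/\sqrt{2(m+2)}$.

**Theorem 2 (Exact regret).** Under Assumptions 1–3, GP-UCB satisfies
$$\frac{R_T}{\sqrt{T\beta_T}}\longrightarrow\sigma\kappa_m$$

1. in probability;
2. almost surely, if $\beta_t/\ln\ln t\to\infty$;
3. in $L^1$, if $\liminf_t\beta_t/\ln t>d+1$. In this case $\mathbb E[R_T]\sim\sigma\,\mathbb E[\kappa_m]\sqrt{T\beta_T}$.

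**Theorem 3 (Optimal almost-sure rate).** Suppose Assumptions 1 and 2 hold.

1. If Assumption 3 holds and $\liminf_t\beta_t/\ln\ln t>0$, then GP-UCB satisfies $R_T=O(\sqrt{T\beta_T})$ almost surely. In particular, $\beta_t=\ln\ln(t+2)$ gives $R_T=O(\sqrt{T\ln\ln T})$.
2. Every algorithm that generates an infinite sequence of queries, possibly at random, satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\ln\ln T}}>0\quad\text{almost surely on }\{m\ge1\}.$$

Theorem 2 gives (1) for the classical schedule. Its first part allows $\beta_t$ to diverge arbitrarily slowly, so at a single large horizon the regret can be brought within any diverging factor of $\sqrt T$.

Theorem 3 concerns bounds that hold on one event for all large $T$, as those of [6, 13] do. The constant in its upper bound may depend on the realization. Its lower bound also shows that almost-sure convergence in Theorem 2 fails when $\beta_t=o(\ln\ln t)$.

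### 3.1 Intuitive Explanation of the Analysis

This subsection is heuristic. Take $m=d$, $\sigma=1$ and a large constant $\beta$. Pretend that only the value and gradient of $f$ at $x^*$ are unknown, and neglect the error of the posterior mean. If the past queries satisfy $\sum u_j=0$ and $\sum u_ju_j^\top=\lambda I$, then GP-UCB maximizes
$$-\tfrac12\|u\|^2+\sqrt{\beta\,(1/t+\|u\|^2/\lambda)}.$$
It therefore queries the sphere $\|u\|^2=\beta/\lambda-\lambda/t$. Solving $m\lambda'=\|u\|^2$ gives $\lambda^2=2\beta t/(m+2)$. The regret is then $m\lambda/2=\kappa_m\sqrt{\beta t}$.

A proof has to overcome three obstacles.

- The information gain is of order at least $\ln T$, even on a tiny ball. We avoid this factor by measuring information from a step at which the local variance is already small.
- Confidence bounds need not hold when $\beta_t$ grows slowly. We control only the gradient error at the maximizer of the posterior mean.
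- Uncertainty about the Hessian could contribute to the bonus at leading order. We show that such uncertainty, if present, must decrease as time is scaled up. This forces it to vanish.

### 3.2 Proof of Theorem 2

Let $\hat x_t$ be a measurably chosen maximizer of $\mu_{t-1}$. Let $\varsigma_{t,i}$ be the standard deviation of $\partial_if(\hat x_t)$ given $\mathcal H_{t-1}$. With $0/0=0$, define
$$\xi_t=1+\max_{i\le d}\frac{|\partial_i(f-\mu_{t-1})(\hat x_t)|^2}{\varsigma_{t,i}^2},\qquad Y_t=\frac{\xi_t}{\beta_t},\qquad\Xi_T=\frac1T\sum_{t\le T}Y_t^{20}.$$
The lemmas below are proved in Appendix A.

**Lemma 4 (Posterior error).** Almost surely, $\|\mu_t-f\|_{C^2(\mathcal X)}\to0$ and $\xi_t=O(\ln t)$. Also, $\mathbb E[\Xi_T]\to0$. If $\liminf\beta_t/\ln\ln t>0$, then $\sup_T\Xi_T<\infty$ almost surely. If $\beta_t/\ln\ln t\to\infty$, then $\Xi_T\to0$ almost surely.

Let $\mathcal A$ be the probability-one event on which Lemma 1 and the first sentence of Lemma 4 hold. For a realization in $\mathcal A$, call a sequence of horizons $T\to\infty$ *quiet* if $\Xi_T\to0$ along it. Set
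$$a_T=\sigma\sqrt{\beta_T/T},\qquad G_t=\|\nabla_F\mu_{t-1}(x^*)\|^2.$$

**Lemma 5 (Concentration of the queries).** For each realization in $\mathcal A$, there is $C<\infty$ such that, for all large $T$,
$$\frac1T\sum_{t\le T}\Big(\frac{w_t+q(x_t)}{a_T}\Big)^{5/3}\le C(1+\Xi_T).$$
Moreover, $T^{-1}\sum_{t\le T}G_t/a_T\to0$ along every quiet sequence.

We next describe the possible scaling limits. For $z=(u,v)\in\mathcal Z$, let
$$\phi(z)=(1,u),\qquad\psi(z)=(uu^\top,v)\in\mathrm{Sym}_m\times\mathbb R^{d-m},$$
where $\mathrm{Sym}_m$ is the Euclidean space of symmetric $m\times m$ matrices. We treat both as column vectors. Let $\Pi$ be the orthogonal projection onto the factor $\mathrm{Sym}_m$.

**Definition 1 (Limit flow).** Let $\pi(d\tau,dz)=d\tau\,\pi_\tau(dz)$ be a probability measure on $(0,1]\times\mathcal Z$ with uniform time marginal and $\int q^{5/3}d\pi<\infty$. Let $P(\tau)$, $\tau\in(0,1]$, be positive semidefinite operators on $\mathrm{Sym}_m\times\mathbb R^{d-m}$. Set
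$$V(\tau)=\int_{(0,\tau]\times\mathcal Z}\phi\phi^\top d\pi,\qquad W(\tau)=\int_{(0,\tau]\times\mathcal Z}\psi\phi^\top d\pi,\qquad p(\tau)=\operatorname{tr}(\Pi P(\tau)\Pi).$$
Suppose that $V(\tau)\succ0$ for all $\tau>0$, and define
$$\psi_\tau=\psi-W(\tau)V(\tau)^{-1}\phi,\qquad L_\tau=\sqrt{\phi^\top V(\tau)^{-1}\phi},\qquad S_\tau=\sqrt{L_\tau^2+\psi_\tau^\top P(\tau)\psi_\tau}.$$
We call $(\pi,P)$ a *limit flow* if the following hold.

- **(F1)** For $\pi$-almost every $(\tau,z)$, the point $z$ maximizes $S_\tau-q$ over $\mathcal Z$.
- **(F2)** For every $\tau_1\in(0,1)$, we have $p(\tau_1)-p(1)\ge\int_{\{\tau>\tau_1\}}\|\Pi P(\tau)\psi_\tau(z)\|^2d\pi$.

Condition (F1) is the rescaled selection rule. Condition (F2) records the decrease in uncertainty about the Hessian.

**Lemma 6 (Scaling limit).** For each realization in $\mathcal A$, there are numbers $p_t\ge0$ with the following property. Every quiet sequence has a subsequence and a limit flow such that, along the subsequence,
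$$\frac{R_T}{Ta_T}\to\int q\,d\pi\qquad\text{and}\qquad p_{\lfloor\tau T\rfloor}\to p(\tau)\quad\text{for all }\tau\in(0,1].$$

**Lemma 7 (Solution of the flow).** If $p(\cdot)$ is constant in a limit flow, then $p\equiv0$ and $\int q\,d\pi=\kappa_m$.

We combine these lemmas in the manner of LaSalle's invariance principle. Fix a realization in $\mathcal A$ that admits a quiet sequence, and set
$$\bar p=\lim_{j\to\infty}\sup\{p_T:T\ge j,\ \Xi_T\le1/j\}.$$
Every quiet sequence has $\limsup p_T\le\bar p$, and some quiet sequence has $p_T\to\bar p$. Lemma 6, applied to the latter, gives a flow with $p(1)=\bar p$. In particular, $\bar p<\infty$.

For each $\tau>0$, the horizons $\lfloor\tau T\rfloor$ are also quiet, because $\lfloor\tau T\rfloor\,\Xi_{\lfloor\tau T\rfloor}\le T\,\Xi_T$. Hence $p(\tau)\le\bar p$, while (F2) gives $p(\tau)\ge p(1)=\bar p$. So $p$ is constant, and Lemma 7 yields $\bar p=0$.

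It follows that every flow obtained from a quiet sequence has $p\equiv0$. Lemmas 6 and 7 now give
$$R_T/(Ta_T)\to\kappa_m\quad\text{along every quiet sequence.}\tag{4}$$
Since $Ta_T=\sigma\sqrt{T\beta_T}$, part 2 follows from Lemma 4. Since $\mathbb E[\Xi_T]\to0$, every deterministic sequence of horizons has a subsequence that is almost surely quiet. Thus (4) also proves part 1. Part 3 follows from part 1 and the next lemma. ∎

**Lemma 8 (Uniform integrability).** If $\liminf\beta_t/\ln t>d+1$, then $R_T/\sqrt{T\beta_T}=U_T+U_T'$ for nonnegative variables with $\limsup_T\mathbb E[U_T^{3/2}]<\infty$ and $\mathbb E[U_T']\to0$.

### 3.3 Proof of Theorem 3

By (3), Jensen's inequality and Lemma 5, we have $R_T\le CTa_T(1+\Xi_T)^{3/5}$ for large $T$ under $\mathcal A$. Lemma 4 then gives part 1.

For part 2, suppose the regret is small with positive probability. We translate $f$ by an amount that produces large regret at a chosen scale $T_j$ but not at earlier scales. The change of measure costs only a factor $1/\ln T_j$. Geometric scales then give disjoint events whose probabilities have an infinite sum. Appendix B contains the full proof.

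## 4 Discussions

- **Speed of convergence.** We prove no rate in Theorem 2. The horizon at which the limit becomes accurate may depend on the kernel, the dimension and the sample path.
- **Smoothness.** The proof uses a second-order expansion, so it does not cover $\nu\le2$.
- **Expected regret with slow schedules.** Our $L^1$ result needs $\beta_t$ of order at least $\ln t$. It shows that classical GP-UCB has expected regret $\Theta(\sqrt{T\ln T})$, which for the SE kernel is of strictly larger order than that of PW-UCB [14]. We do not know how far the schedule can be lowered in part 3.
- **Optimal constant.** Theorem 3 determines the optimal almost-sure order but not its best constant.

## 5 Conclusion

For SE and Matérn priors with $\nu>2$, the regret of GP-UCB is $(\sigma\kappa_m+o(1))\sqrt{T\beta_T}$. A confidence parameter of order $\ln\ln t$ makes the algorithm rate-optimal in the almost-sure sense.

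## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[2] J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

[3] W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.

[4] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[5] Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. Preprint, 2024.

[6] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025. arXiv:2506.01393.

[7] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

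[8] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.

[9] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.

[10] G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

[11] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

[12] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[13] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[14] Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Proofs in Section 3

In A.2 and A.3 we fix a realization in $\mathcal A$, and constants and $o(1)$ terms may depend on it. In A.1 and A.5 all constants are deterministic. We use the counting bounds of Lemma 9 in Appendix C.

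### A.1 Proof of Lemma 4

Conditional expectations of an integrable random element of a separable Banach space converge almost surely in norm along any filtration [10, Chapter 1]. Thus $\mu_t=\mathbb E[f\mid\mathcal H_t]$ converges in $C^2(\mathcal X)$ to some $\mu_\infty$. Lemma 9(a) gives $s_t\to0$. By (2),
$$\sup_x\sigma_{t-1}(x)\le s_t+2\|\mu_{t-1}\|_\infty/\sqrt{\beta_t}\to0\quad\text{almost surely.}$$
Therefore $\mathbb E[(f(x)-\mu_t(x))^2]=\mathbb E[\sigma_t^2(x)]\to0$ for each $x$. So $\mu_\infty=f$ almost surely on a countable dense set, and hence on $\mathcal X$.

Given $\mathcal H_{t-1}$, each ratio in $\xi_t$ is either zero or the square of a standard normal variable. Hence $\mathbb P(\xi_t>y)\le Ce^{-y/2}$. The Borel–Cantelli lemma gives $\xi_t=O(\ln t)$. We also get $\mathbb E[\Xi_T]\le CT^{-1}\sum_{t\le T}\beta_t^{-20}\to0$.

Finally, suppose that $y>0$ satisfies $y\beta_t\ge8\ln\ln t$ for large $t$. By Cauchy–Schwarz, for such $t$,
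$$\mathbb E\big[Y_t^{20}1\{Y_t>y\}\big]\le Ce^{-y\beta_t/4}\le C(\ln t)^{-2}.$$
So $\sum_tt^{-1}Y_t^{20}1\{Y_t>y\}<\infty$ almost surely, and Kronecker's lemma gives $\limsup\Xi_T\le y^{20}$. Some $y$ is admissible when $\liminf\beta_t/\ln\ln t>0$. Every $y>0$ is admissible when this ratio diverges. ∎

### A.2 Proof of Lemma 5

**Consequences of the selection rule.** Expanding $\mu_{t-1}-f$ at $x^*$ and using $\nabla_Ff(x^*)=0$ gives
$$|\mu_{t-1}(x^*)-\mu_{t-1}(x)-\Delta(x)|\le C\sqrt{G_tq(x)}+C\|\mu_{t-1}-f\|_{C^2}\,q(x).\tag{5}$$
By (3), for all $t$ beyond some $t_0$ and all $x$,
$$cq(x)-CG_t\le\mu_{t-1}(x^*)-\mu_{t-1}(x)\le C(q(x)+G_t).$$
Substituting this in (2) yields
$$\sqrt{\beta_t}\,\sigma_{t-1}(x)+q(x_t)\le C\big(w_t+G_t+q(x)\big)\qquad(x\in\mathcal X,\ t\ge t_0).\tag{6}$$

**Gradient error.** We claim that, after increasing $t_0$,
$$G_t\le C\xi_tw_t\big(\beta_t^{-1}+w_t^{2\alpha}\big)\qquad(t\ge t_0).\tag{7}$$
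We may assume $m\ge1$. Since $G_t$ is bounded and $\xi_t\ge1$, we may also assume that $h=\sqrt{w_t}$ is below a small constant.

Convergence of $\mu_t$ gives $\hat x_t\to x^*$. For $i\notin F$, we have $\partial_i\mu_{t-1}(\hat x_t)\to\partial_if(x^*)\ne0$. Hence $\hat x_t$ eventually lies in the same open face as $x^*$, and $\nabla_F\mu_{t-1}(\hat x_t)=0$. As $H\succ0$,
$$G_t\le C\|\hat x_t-x^*\|^2\le C\|\nabla_Ff(\hat x_t)\|^2\le C\xi_t\max_{i\in F}\varsigma_{t,i}^2.$$

For $i\in F$, the points $x^\pm=\hat x_t\pm he_i$ lie in $\mathcal X$. By (2),
$$\sqrt{\beta_t}\,\sigma_{t-1}(x^\pm)\le w_t+\mu_{t-1}(\hat x_t)-\mu_{t-1}(x^\pm)\le Ch^2.$$
The central difference $(\tilde f(x^+)-\tilde f(x^-))/(2h)$ approximates $\partial_i\tilde f(\hat x_t)$ with an error of prior standard deviation $O(h^{1+2\alpha})$. Thus $\varsigma_{t,i}\le Ch/\sqrt{\beta_t}+Ch^{1+2\alpha}$, which proves (7).

**Irregular steps.** Put $\eta=1/(12(d+2))$. Call $t\le T$ *regular* if $t\ge t_0$ and $s_t\le T^{-\eta}$. By Lemma 9(a), at most $CT^{1/12}$ steps are irregular. Each of $\sqrt Ts_t$, $w_t/a_T$, $G_t/a_T$ and $q(x_t)/a_T$ is at most $C\sqrt T$. Since $1/12+10/11<1$, irregular steps contribute $o(1)$ to the averages of their powers of order up to $20/11$.

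On regular steps, $\xi_tw_t^{2\alpha}\le C(\ln T)(\sqrt{\beta_T}\,T^{-\eta})^{2\alpha}=o(1)$. So (7), and (6) with $x=x^*$, give
$$G_t\le Cw_t(Y_t+o(1)),\qquad w_t+G_t+q(x_t)\le Cw_t(1+Y_t).\tag{8}$$

**Counting regular steps.** Let $\lambda\in\{1,2,4,\dots\}$ and $\varepsilon=\lambda/\sqrt T\le T^{-\eta}$. Consider the regular steps with $\varepsilon<s_t\le2\varepsilon$. At most $T\lambda^{-2}$ of them have $t\le T\lambda^{-2}$, and at most $T\,\Xi_T\lambda^{-20}$ have $Y_t>\lambda$.

Let $\mathcal T$ consist of the remaining steps, and if it is nonempty let $t_1$ be its first element. For $t\in\mathcal T$, (8) gives
$$w_t+G_t+q(x_t)\le C\sqrt{\beta_T}\,\varepsilon\min\{\lambda,\ln T\}.$$
By (3) and $\varepsilon\le T^{-\eta}$, it follows that $\|x_t-x_{t_1}\|^{2+2\alpha}=o(\varepsilon)$, uniformly in $\lambda$. Next, apply (6) at time $t_1$ with $x=x_t$. Since $\beta_T/\beta_{t_1}\le C\lambda^2$, we obtain $\sigma_{t_1-1}(x_t)\le C\lambda^2\varepsilon$. Lemma 9(b) now gives $|\mathcal T|\le CT\lambda^{-2}\ln(2\lambda)$.

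Summing over $\lambda$, and adding the irregular steps and those with $\sqrt Ts_t\le1$, we get
$$\frac1T\sum_{t\le T}(\sqrt Ts_t)^{20/11}\le C(1+\Xi_T).\tag{9}$$
Note that $w_t/a_T\le\sqrt Ts_t/\sigma$. The first claim follows from (8), (9) and Young's inequality $(y_1y_2)^{5/3}\le y_1^{20/11}+y_2^{20}$. For the second, (8), (9) and Hölder's inequality give
$$\frac1T\sum_{t\le T}\frac{G_t}{a_T}\le C(1+\Xi_T)^{11/20}\big(\Xi_T^{1/20}+o(1)\big)+o(1).\qquad∎$$

### A.3 Proof of Lemma 6

**Decomposition of the variance.** Let $A=(\tilde f(x^*),\nabla_u\tilde f(x^*))$. Its prior covariance $\Gamma$ is positive definite. Taylor expansion in $L^2$ gives
$$\tilde f(x)=A^\top\phi(x)+\tilde B^\top\psi(x)+O(q(x)^{1+\alpha})$$
for a Gaussian vector $\tilde B$. The second-order terms that involve $v$ are $O(q^{3/2})$ and are included in the remainder.

Put $\Phi(x)=\Gamma^{-1}\operatorname{Cov}_0(A,\tilde f(x))$, $g=\tilde f-A^\top\Phi$ and $B=\tilde B-\mathbb E[\tilde B\mid A]$. Then $(g,B)$ is independent of $A$. Projecting the expansion onto the span of $A$ and onto its orthogonal complement gives
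$$\Phi=\phi+O(q),\qquad g=B^\top\psi+\rho,\qquad\operatorname{sd}_0(\rho(x))\le Cq(x)^{1+\alpha}.\tag{10}$$
Define $p_t=\beta_t\operatorname{tr}\operatorname{Cov}_t(\Pi B)$, and set
$$\Lambda_t=\sigma^2\Gamma^{-1}+\sum_{j\le t}\Phi(x_j)\Phi(x_j)^\top,\qquad g_t(x)=g(x)-\Phi(x)^\top\Lambda_t^{-1}\sum_{j\le t}\Phi(x_j)g(x_j).$$

Given $(g,B)$, the observations form a Bayesian linear regression for $A$, with posterior covariance $\sigma^2\Lambda_t^{-1}$. In this regression, the posterior mean of $\tilde f(x)$ is $g_t(x)$ plus a function of the observations. The law of total covariance therefore gives
$$\sigma_t^2(x)=\sigma^2\Phi(x)^\top\Lambda_t^{-1}\Phi(x)+\operatorname{sd}_t(g_t(x))^2,\qquad\operatorname{Cov}_t(B,\tilde f(x))=\operatorname{Cov}_t(B,g_t(x)).\tag{11}$$

**Rescaling.** Take $T$ along a quiet sequence and write $a=a_T$. For $z=(u,v)$, let $x(z)$ be the point with coordinates $(\sqrt a\,u,av)$. For $z$ in a bounded subset of $\mathcal Z$, this point lies in $\mathcal X$ once $T$ is large. Define $z_t$ by $x_t=x(z_t)$.

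Let $D=\operatorname{diag}(1,a^{-1/2}I_m)$ and $\bar\Phi(z)=D\Phi(x(z))$. By (10), $\bar\Phi=\phi+O(\sqrt a\,q)$, so $\bar\Phi\to\phi$ locally uniformly. Whenever $x(z)\in\mathcal X$ we have $aq(z)\le C$, and thus $\|\bar\Phi(z)\|\le C(1+\sqrt{q(z)})$.

By Lemma 5, the integrals of $q^{5/3}$ under the measures $T^{-1}\sum_{t\le T}\delta_{(t/T,z_t)}$ are bounded. Pass to a subsequence along which these measures converge weakly to some $\pi$. Its time marginal is uniform, and $\int q^{5/3}d\pi<\infty$. Functions of size $O(1+q^{3/2})$ are uniformly integrable, so (3) gives $R_T/(Ta)\to\int q\,d\pi$. For the same reason, whenever $t/T\to\tau$,
$$\frac1TD\Lambda_tD\to V(\tau),\qquad\frac1T\sum_{j\le t}\psi(z_j)\bar\Phi(z_j)^\top\to W(\tau).\tag{12}$$
The prior term in $\Lambda_t$ disappears because $Ta\to\infty$.

**Nondegeneracy.** Fix $\tau\in(0,1]$. By Lemma 5, some $t\in[\tau T/2,\tau T]$ has $w_t+G_t\le C_\tau a$. Then (6) and monotonicity of the variance give
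$$\frac{\sqrt{\beta_T}}a\,\sigma_{\lfloor\tau T\rfloor}(x(z))\le C_\tau(1+q(z)).\tag{13}$$
After multiplication by $\beta_T/a^2=T/\sigma^2$, the first term of the variance in (11) becomes $\bar\Phi^\top(T^{-1}D\Lambda_tD)^{-1}\bar\Phi$. The vectors $\phi(z)$ span $\mathbb R^{1+m}$, so (12) and (13) imply $V(\tau)\succ0$.

Next, write
$$\tilde f(x(z))=(D^{-1}A)^\top\bar\Phi(z)+aB^\top\psi(z)+\rho(x(z)).$$
The coordinates of $(\phi,\psi)$ are linearly independent polynomials on $\mathcal Z$. Choose finitely many points at which their evaluation matrix is invertible. For large $T$, the evaluation matrix of $(\bar\Phi,\psi)$ at these points has a bounded inverse. Solve for $aB$, and use (10), (13) and $a^\alpha\sqrt{\beta_T}\to0$. This shows that $\beta_T\operatorname{Cov}_{\lfloor\tau T\rfloor}(B)$ is bounded.

These matrices are nonincreasing in $\tau$. Apply Helly's selection theorem to finitely many of their quadratic forms. Along a further subsequence, they converge to some $P(\tau)$ for every $\tau\in(0,1]$, and $P$ has at most countably many discontinuities. Assumption 3 gives $p_{\lfloor\tau T\rfloor}\to p(\tau)$.

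**Limit of the bonus.** Suppose that $t/T$ tends to a continuity point $\tau\in(0,1)$ of $P$, and that $z'\to z$. Monotonicity gives $\beta_T\operatorname{Cov}_{t-1}(B)\to P(\tau)$. By (10) and (12),
$$a^{-1}g_{t-1}(x(z'))=B^\top(\psi_\tau(z)+o(1))+\rho',$$
where
$$\operatorname{sd}_0(\rho')\le C_{\tau,z}\,a^\alpha\Big(1+\frac1T\sum_{j\le T}\big(1+\sqrt{q(z_j)}\big)q(z_j)^{1+\alpha}\Big)=o(\beta_T^{-1/2}).$$
The last step uses $3/2+\alpha\le5/3$. Substituting in (11), we obtain
$$\frac{\sqrt{\beta_t}}a\,\sigma_{t-1}(x(z'))\to S_\tau(z),\qquad\frac{\beta_T}a\operatorname{Cov}_{t-1}\big(B,\tilde f(x(z'))\big)\to P(\tau)\psi_\tau(z).\tag{14}$$

**Verification of (F1) and (F2).** Draw $t$ uniformly from $\{1,\dots,T\}$. By Lemma 5, $(t/T,z_t,G_t/a)$ converges in law to $(\tau,z,0)$, where $(\tau,z)\sim\pi$. By Skorokhod's representation theorem, we may take this convergence to be almost sure. Almost surely, $\tau$ is a continuity point of $P$ in $(0,1)$.

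By (3) and (5), $a^{-1}(\mu_{t-1}(x^*)-\mu_{t-1}(x(\cdot)))\to q$ locally uniformly. In (2), compare $x_t$ with $x(z'')$ for any fixed $z''\in\mathcal Z$, and apply (14). This gives $S_\tau(z)-q(z)\ge S_\tau(z'')-q(z'')$, which is (F1).

Let $c_t=\operatorname{Cov}_{t-1}(B,\tilde f(x_t))$. Gaussian conditioning gives $\operatorname{Cov}_{t-1}(B)-\operatorname{Cov}_t(B)=c_tc_t^\top/(\sigma^2+s_t^2)$. Consequently,
$$\beta_T\operatorname{tr}\big[\operatorname{Cov}_{\lfloor\tau_1T\rfloor}(\Pi B)-\operatorname{Cov}_T(\Pi B)\big]=\frac1T\sum_{\tau_1T<t\le T}\frac{\sigma^2}{\sigma^2+s_t^2}\Big\|\frac{\beta_T}a\Pi c_t\Big\|^2.$$
Since $s_t\to0$, (14) and Fatou's lemma give (F2). ∎

### A.4 Proof of Lemma 7

**The flow stays on the face.** Let $(u,v)$ maximize $S_\tau-q$, and suppose $v\ne0$. At $(u,\theta v)$ with $\theta\ge0$, the objective has the form
$$\sqrt{L_\tau(u)^2+\|b_0+\theta b_1\|^2}-\theta\|v\|_1-\tfrac12\|u\|^2,\qquad L_\tau(u)>0,$$
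for some vectors $b_0,b_1$. This is strictly convex in $\theta$ if $b_1\ne0$, and strictly decreasing otherwise. In neither case is $\theta=1$ a maximizer. Hence $v=0$ holds $\pi$-almost everywhere. This proves the lemma for $m=0$, so assume $m\ge1$.

**Reduction to an affine model.** The rows of $W$ corresponding to $v$ vanish, so $\psi_\tau(u,0)=\Pi\psi_\tau(u,0)$. Since $p$ is constant, (F2) gives $\Pi P(\tau)\psi_\tau=0$ $\pi$-almost everywhere. Hence $S_\tau=L_\tau$ $\pi$-almost everywhere, while $S_\tau\ge L_\tau$ everywhere. By (F1), for almost every $\tau$, the measure $\pi_\tau$ is carried by the maximizers of $L_\tau(u)-\frac12\|u\|^2$, and
$$\max_{\mathcal Z}(S_\tau-q)=\max_u\big(L_\tau(u)-\tfrac12\|u\|^2\big).\tag{15}$$

**Centering.** Write $V(\tau)=\begin{pmatrix}\tau&b^\top\\b&M\end{pmatrix}$ and $\Sigma=M-bb^\top/\tau\succ0$. The functions $b$ and $M$ are absolutely continuous and vanish at $\tau=0$. Block inversion gives
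$$L_\tau(u)^2=1/\tau+(u-b/\tau)^\top\Sigma^{-1}(u-b/\tau).$$
We use the usual optimality argument for trust-region problems [9]. At a maximizer $u\ne0$, put $w=L_\tau(u)$. Stationarity gives $\Sigma^{-1}(u-b/\tau)=wu$. If $\|u+h\|=\|u\|$, then
$$0\ge L_\tau(u+h)^2-L_\tau(u)^2=2wu^\top h+h^\top\Sigma^{-1}h=h^\top(\Sigma^{-1}-wI)h.$$
Every vector not orthogonal to $u$ is a multiple of such an $h$. Hence $w\Sigma\succeq I$, and $u^\top b/\tau=u^\top(I-w\Sigma)u\le0$. It follows that $(\|b\|^2)'=2\int b^\top u\,d\pi_\tau\le0$ almost everywhere. So $b\equiv0$.

**Isotropy.** Now $L_\tau(u)^2=1/\tau+u^\top M^{-1}u$. Every maximizer therefore lies in the eigenspace of the smallest eigenvalue of $M$. With $\lambda=\operatorname{tr}M/m$,
$$\frac d{d\tau}\operatorname{tr}\big[(M-\lambda I)^2\big]=2\int u^\top(M-\lambda I)u\,d\pi_\tau\le0.$$
Thus $M=\lambda I$. The maximizers are then exactly the points with $\|u\|^2=(1/\lambda-\lambda/\tau)_+$. Since $m\lambda'=\int\|u\|^2d\pi_\tau$, we get
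$$(\lambda^2)'=\frac2m\Big(1-\frac{\lambda^2}\tau\Big)_+,\qquad\lambda(0)=0.$$
The right side is nonincreasing in $\lambda^2$, so the distance between two solutions cannot increase. The unique solution is $\lambda^2=2\tau/(m+2)$. Therefore $\int q\,d\pi=m\lambda(1)/2=\kappa_m$.

**The Hessian uncertainty vanishes.** Fix $\tau$ for which (15) holds. The right side of (15) is attained on the whole sphere $\|u\|^2=m\lambda/(2\tau)$. So $S_\tau=L_\tau$ on this sphere, which means that $\psi_\tau(u,0)\in\ker P(\tau)$ there.

Because $b=0$, the vector $\psi_\tau(u,0)\in\mathrm{Sym}_m$ equals $uu^\top-(\lambda/\tau)I$ plus a linear function of $u$. Averaging over $\pm u$ shows that $uu^\top-(\lambda/\tau)I\in\ker P(\tau)$. Averaging this over the sphere shows that $-\frac\lambda{2\tau}I\in\ker P(\tau)$. The kernel thus contains every $uu^\top$, and these matrices span $\mathrm{Sym}_m$. So $p(\tau)=0$. As $p$ is constant, $p\equiv0$. ∎

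### A.5 Proof of Lemma 8

**Confidence bounds.** Choose $\theta\in(0,1)$ and $\gamma>1/2$ such that $\theta^2\beta_t\ge2\gamma(d+1)\ln t$ for large $t$. Call step $t$ *good* if
$$|f-\mu_{t-1}|\le\theta\sqrt{\beta_t}\,\sigma_{t-1}+t^{-1/2}\quad\text{on }\mathcal X.$$
On a grid of spacing of order $t^{-\gamma}$, the inequality without the term $t^{-1/2}$ fails with probability at most $Ct^{\gamma d}e^{-\theta^2\beta_t/2}\le Ct^{-\gamma}$.

The function $\sigma_{t-1}$ is $C$-Lipschitz. By Jensen's inequality, every moment of $\|f-\mu_{t-1}\|_{C^1}$ is bounded uniformly in $t$. Since $\gamma>1/2$, passing from the grid to $\mathcal X$ costs at most $t^{-1/2}$, except with probability $O(t^{-\gamma})$. By Hölder's inequality,
$$\mathbb E[\Delta(x_t)1\{t\text{ is not good}\}]\le Ct^{-1/2}.$$
Let $U_T$ and $U_T'$ be the regret of the good steps and of the other steps, each divided by $\sqrt{T\beta_T}$. Then $\mathbb E[U_T']\le C/\sqrt{\beta_T}\to0$.

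Conditioning additionally on $\tilde f-\tilde f(x)k(x,\cdot)$ shows that $\sigma_{t-1}^2(x)\ge(1+t/\sigma^2)^{-1}$. Hence $t^{-1/2}\le Cw_t$. As $\theta<1$, rule (2) gives, on good steps,
$$\sqrt{\beta_t}\,\sigma_{t-1}(x)+\Delta(x_t)\le C_1(w_t+\Delta(x))\qquad(x\in\mathcal X).\tag{16}$$

**Near-optimal cells.** For $h\le r$, partition $\mathcal X$ into congruent cubes with side in $[h/2,h]$. The expected number of cubes that meet $\{\Delta\le h^2\}$ is bounded uniformly in $h$. This estimate is from [14], and we include a proof.

Suppose that the cube with center $z$ contains a point $x$ with $\Delta(x)\le h^2$. Any maximizer $x'$ of $f+k(z,\cdot)$ satisfies $k(z,x')\ge k(z,x)-h^2\ge1-Ch^2$, so $\|x'-z\|\le C'h$. By the Cameron–Martin formula, the law of $f+k(z,\cdot)$ has density $e^{f(z)-1/2}$ with respect to that of $f$. The cube therefore meets $\{\Delta\le h^2\}$ with probability at most $\mathbb E[e^{f(z)}1\{\|x^*-z\|\le C'h\}]$. The sum over all centers is at most $C\,\mathbb E[e^{\|f\|_\infty}]<\infty$.

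**Counting good steps.** Let $T$ be large, and take $\lambda$ and $\varepsilon=\lambda/\sqrt T\le T^{-\eta}$ as in A.2. Consider the good steps with $T\lambda^{-2}<t\le T$ and $\varepsilon<s_t\le2\varepsilon$. By (16), they satisfy $\Delta(x_t)\le h^2$, where $h^2=2C_1\sqrt{\beta_T}\,\varepsilon$.

Let $\mathcal T$ be the set of those steps whose queries lie in one given cube, and let $t_1=\min\mathcal T$. We have $h^{2+2\alpha}=o(\varepsilon)$, and (16) gives $\sigma_{t_1-1}(x_t)\le C\lambda\varepsilon$ for $t\in\mathcal T$. By Lemma 9(b), $|\mathcal T|\le CT\lambda^{-2}\ln(2\lambda)$.

Summing over the occupied cubes and adding the first $T\lambda^{-2}$ steps, the expected number of good steps with $\varepsilon<s_t\le2\varepsilon$ is at most $CT\lambda^{-2}\ln(2\lambda)$. Sum over $\lambda$, and use Lemma 9(a) for the steps with $s_t>T^{-\eta}$. This gives
$$\mathbb E\Big[\frac1T\sum_{t\le T,\ t\text{ good}}(\sqrt Ts_t)^{3/2}\Big]\le C.$$
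Since $\Delta(x_t)\le C_1\sqrt{\beta_T}\,s_t$ on good steps, Jensen's inequality gives $\mathbb E[U_T^{3/2}]\le C$. ∎

## B Almost-Sure Lower Bound

We prove part 2 of Theorem 3. Put $b_T=\sqrt{T\ln\ln T}$ for $T\ge16$.

**Translations.** Fix a coordinate $i$. Let $f_\theta(x)=f(x-\theta e_i)$ and $\Delta_\theta=\max_{\mathcal X}f_\theta-f_\theta$. Almost surely on $\{i\in F\}$, there is an integer $K\ge1$ such that, on $\mathcal X$ and for all $0<\theta\le1/K$,
$$(f_\theta-f)^2\le K\theta^2(\Delta+\theta^2),\qquad\theta^2/K-\Delta\le\Delta_\theta\le K(\Delta+\theta^2).\tag{17}$$

The first inequality follows from $\partial_if(x^*)=0$, the $C^2$ property and (3). For the others, enlarge $\mathcal X$ slightly in direction $-e_i$. As $0<x_i^*<r$, the relation $f(x^*)-f\asymp q$ remains true on the enlarged box, and $x^*+\theta e_i\in\mathcal X$ for small $\theta$. Hence $\Delta_\theta(x)\asymp q(x-\theta e_i)$. The translation leaves $v$ fixed and moves $u$ by a vector of length $\theta\sqrt{H_{ii}}$. So $q(x-\theta e_i)\le2q(x)+C\theta^2$ and $q(x-\theta e_i)+q(x)\ge c\theta^2$, which proves (17).

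**Disjoint events.** Suppose that part 2 fails. Then there are deterministic $i$ and $K$ such that, with positive probability, (17) holds and $R_T=o(b_T)$. Set $\varepsilon=\sigma/\sqrt{20K^5}$. For some $n_0\ge16$, the event
$$\mathcal E=\{(17)\text{ holds, and }R_T\le\varepsilon b_T\text{ for all }T\ge n_0\}$$
has positive probability. Define $T_j=(25K^4)^j$, $\theta_j^2=4K^2\varepsilon b_{T_j}/T_j$, and
$$\mathcal D_j=\{R_T\le2K\varepsilon b_T\text{ for }n_0\le T\le T_{j-1}\}\cap\{R_{T_j}>2K\varepsilon b_{T_j}\}.$$
For large $j$, these events are disjoint and $\theta_j\le1/K$.

Let $R_T^{(j)}=\sum_{t\le T}\Delta_{\theta_j}(x_t)$ be the regret of the realized queries under $f_{\theta_j}$. On $\mathcal E$, (17) gives
$$R^{(j)}_{T_j}\ge(4K-1)\varepsilon b_{T_j}>2K\varepsilon b_{T_j},\qquad R_T^{(j)}\le K\varepsilon b_T\Big(1+4K^2\frac{T/b_T}{T_j/b_{T_j}}\Big)\quad(T\ge n_0).$$
The function $T/b_T$ is increasing, and at $T=T_{j-1}$ the last fraction tends to $1/(5K^2)$. So on $\mathcal E$, for large $j$, the sequence $R^{(j)}$ satisfies the conditions that define $\mathcal D_j$.

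**Change of measure.** Put $d_t=(f_{\theta_j}-f)(x_t)$ and
$$Z_j=\sigma^{-2}\sum_{t\le T_j}d_t\epsilon_t,\qquad J_j=\sigma^{-2}\sum_{t\le T_j}d_t^2.$$
Given $f$, the likelihood ratio of the first $T_j$ steps under objective $f_{\theta_j}$ against objective $f$ is $e^{Z_j-J_j/2}$. By stationarity, $f_{\theta_j}$ has the same law as $f$. Therefore
$$\mathbb P(\mathcal D_j)\ge\mathbb E\big[1_{\mathcal E}\,e^{Z_j-J_j/2}\big].$$

Let $l_j=\ln\ln T_j$. On $\mathcal E$, (17) gives
$$J_j\le\sigma^{-2}K\theta_j^2\big(R_{T_j}+T_j\theta_j^2\big)\le20K^5\varepsilon^2\sigma^{-2}l_j=l_j.$$
Given $f$, the partial sums of $Z_j$ form a martingale. Stop it just before the predictable partial sums of $J_j$ exceed $l_j$. The stopped martingale has variance at most $l_j$, and it equals $Z_j$ on $\mathcal E$. Chebyshev's inequality gives $\mathbb P(\mathcal E,\ Z_j<-l_j/2)\le4/l_j$. Hence, for large $j$,
$$\mathbb P(\mathcal D_j)\ge\Big(\mathbb P(\mathcal E)-\frac4{l_j}\Big)e^{-l_j}\ge\frac{\mathbb P(\mathcal E)}{2j\ln(25K^4)}.$$
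The sum over $j$ diverges, which contradicts disjointness. ∎

## C Auxiliary Lemmas

**Lemma 9 (Counting uncertain queries).** There are deterministic $c_0,C>0$ such that the following hold for every input sequence and every $\varepsilon\in(0,1]$.

(a) At most $C\varepsilon^{-d-2}$ steps have $s_t>\varepsilon$.

(b) Let $\mathcal T$ be a finite set of steps with first element $t_1$, and let $K\ge1$. Suppose that every $t\in\mathcal T$ satisfies
$$s_t>\varepsilon,\qquad\sigma_{t_1-1}(x_t)\le K\varepsilon,\qquad\|x_t-x_{t_1}\|^{2+2\alpha}\le c_0\varepsilon.$$
Then $|\mathcal T|\le C\varepsilon^{-2}\ln(2K)$.

*Proof.* (a) Partition $\mathcal X$ into $O(\varepsilon^{-d})$ cubes on which $\operatorname{sd}_0(\tilde f(x)-\tilde f(x'))\le\varepsilon/2$. If $n\ge1$ earlier queries lie in the cube of $x_t$, averaging their observations shows that $s_t\le\varepsilon/2+\sigma/\sqrt n$. So each cube contains at most $1+4\sigma^2/\varepsilon^2$ steps with $s_t>\varepsilon$.

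(b) Put $y=|\mathcal T|\varepsilon^2$ and $Q=\operatorname{Cov}_{t_1-1}((\tilde f(x_t))_{t\in\mathcal T})$. Omitting the observations after $t_1$ that lie outside $\mathcal T$ can only increase variances. The chain rule for Gaussian determinants therefore gives
$$y\ln(1+\sigma^{-2})\le\sum_{t\in\mathcal T}\ln(1+\sigma^{-2}s_t^2)\le\ln\det(I+\sigma^{-2}Q).$$

Split $\tilde f$ into its second-order Taylor polynomial at $x_{t_1}$ and the remainder. Let $Q_1$ and $Q_2$ be the corresponding posterior covariance matrices. Then $Q\preceq2Q_1+2Q_2$, and $Q_1$ has rank at most $d_2=\binom{d+2}2$. For $c_0\le1$, we also have
$$\operatorname{tr}Q_2\le Cc_0^2y,\qquad\operatorname{tr}Q_1\le2\operatorname{tr}Q+2\operatorname{tr}Q_2\le CK^2y.$$
For positive semidefinite $X$ and $X'$, we have $\ln\det(I+X+X')\le\ln\det(I+X)+\operatorname{tr}X'$. Hence
$$y\ln(1+\sigma^{-2})\le d_2\ln(1+CK^2y)+Cc_0^2y.$$
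For small $c_0$, the last term is absorbed into the left side. Since $\ln(1+CK^2y)\le2\ln K+\ln(1+Cy)$, we conclude that $y\le C\ln(2K)$. ∎

**Proof of Lemma 1.** A continuous GP on a compact metric space whose increments between distinct points have positive variance has an almost surely unique maximizer [8, Lemma 2.6]. At the vertices of $\mathcal X$, all partial derivatives are almost surely nonzero.

For the other faces we use a standard volume argument (compare [1, Chapter 6]). Fix an open face with free coordinates $F$ and dimension $m\ge1$. On this face, let $X$ be either $\nabla_Ff$, or $(\nabla_Ff,\partial_if)$ for some $i\notin F$. Let $n\in\{m,m+1\}$ be the dimension of $X$.

The densities of $X(x)$ are uniformly bounded, so $\mathbb E[\operatorname{vol}_m\{\|X\|\le1/j\}]\le Cj^{-n}$. By Fatou's lemma,
$$\liminf_{j\to\infty}j^m\operatorname{vol}_m\{\|X\|\le1/j\}$$
is almost surely finite if $n=m$, and almost surely zero if $n=m+1$.

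Suppose that $X(x_0)=0$, and let $J$ be the Jacobian of $X$ along the face at $x_0$. Rescaling around $x_0$ shows that the lower limit is at least $\operatorname{vol}_m\{y:\|Jy\|<1\}$. This volume is positive, and it is infinite when $J$ has a nontrivial kernel. So, almost surely, every zero of $\nabla_Ff$ in the face has a nonsingular Hessian $\nabla_{FF}^2f$ and satisfies $\partial_if\ne0$ for all $i\notin F$. There are finitely many faces, and $\nabla^2_{FF}f(x^*)\preceq0$, which completes the proof. ∎
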